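\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Vote}{\mathrm{Vote}}

\begin{document}

\title{On Exact Learning of XORs and Other Combinations of $d$ Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Combinations of $d$ Monotone Functions}
\institute{}
\maketitle

\begin{abstract}
We consider exact learning, from membership and equivalence queries, of functions $f=F(g_1,\ldots,g_d)$, where $g_1,\ldots,g_d$ are monotone DNF over $n$ variables with $s$ terms in total. Bshouty learns this class with $O(n^2)\cdot(s/d+1)^d$ queries.

For $f=g_1\oplus\cdots\oplus g_d$, a form in which every $d$-monotone function can be written, we replace this exponential bound by a quasi-polynomial one. Our algorithm is deterministic and runs in time $s^{O(\log^2n\log d)}$. For an arbitrary $F$ it runs in time $s^{O(\log^2n\log\rho)}$, where $\rho$ is the number of monomials of $F$ as a polynomial in its negated inputs over a fixed prime field. The result holds in every finite lattice with $n$ meet-irreducible elements.

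For unrestricted $F$ we reduce the factor $O(n^2)$ to $O(dn)$, and we prove that the exponent $d$ is optimal under a standard assumption: if local pseudorandom generators with polynomial stretch exist, then for every constant $d\ge2$, polynomial-time learning requires $\Omega(s^d)$ queries. Under the same assumption, an exponent of at least $\log d$ is necessary for XOR.
\end{abstract}

\section{Introduction}
Let $(\cX,\le)$ be a finite lattice. A function $f:\cX\to\{0,1\}$ is called \emph{$d$-monotone} if along every increasing chain its value, taken to be $0$ before the first element, flips at most $d$ times. The $1$-monotone functions are the \emph{monotone} ones. The size of a monotone function $g$ is the number of minimal elements of $g^{-1}(1)$.

Over $\{0,1\}^n$, Markov's theorem~\cite{Markov} ties $d$-monotone functions to circuits with about $\log d$ negations. A function is $d$-monotone exactly when it can be written as $g_1\oplus\cdots\oplus g_d$ with monotone $g_i$~\cite{Blais,Bshouty}. More generally, one may consider $f=F(g_1,\ldots,g_d)$ for any $F:\{0,1\}^d\to\{0,1\}$. The \emph{size} of this representation is $s=\size(g_1)+\cdots+\size(g_d)$.

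Under the uniform distribution, monotone functions are PAC learnable in time $n^{O(\sqrt n/\epsilon)}$~\cite{BT}, and $d$-monotone functions in time $n^{O(d\sqrt n/\epsilon)}$~\cite{Blais}.

In exact learning from membership and equivalence queries, polynomial-time algorithms are known for one monotone DNF (Angluin~\cite{Angluin}) and for an XOR of monotone terms (Schapire and Sellie~\cite{SS}). Takimoto, Sakai and Maruoka~\cite{TSM} studied XORs of nested monotone DNF and gave an algorithm for constant $d$; see also~\cite{GLR}. The closest work is that of Bshouty~\cite{Bshouty}. He learns $F(g_1,\ldots,g_d)$, for every $F$, with $(s/d+1)^d$ equivalence queries and $\sigma(\cX)(s/d+1)^d$ membership queries. Here $\sigma(\cX)$ is the largest total number of immediate predecessors along a chain, which is $\Theta(n^2)$ for $\{0,1\}^n$. When no $g_i$ is zero, this bound is at least $2^d$. We know of no better bound in the literature for the XOR of $d$ arbitrary monotone DNF.

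This paper shows that the complexity can be bounded through an algebraic parameter of $F$, in place of its number of inputs. Fix a prime $p$. Every $F$ has a unique expansion
\begin{equation}\label{expansion}
F(u_1,\ldots,u_d)=\sum_{S\subseteq[d]}c_S\prod_{i\in S}(1-u_i),\qquad c_S\in\mathbb{F}_p .
\end{equation}
Let $\rho(F)$ be the number of nonzero coefficients $c_S$. In all our bounds, $n$, $s$, $\rho$ and $d$ are at least $2$. We begin with the statement for a general lattice.

\begin{theorem}\label{main}
Let $\cX$ be a finite lattice with $n$ meet-irreducible elements. There is a deterministic algorithm that exactly learns every $f=F(g_1,\ldots,g_d)$ of size at most $s$, with $g_1,\ldots,g_d$ monotone and $\rho(F)\le\rho$, in time
$$s^{O(\log^2 n\,\log\rho)}.$$
It asks $s^{O(\log n\log\rho)}$ membership and equivalence queries, and it is given neither $F$ nor $d$.
\end{theorem}

The lattice $\{0,1\}^n$ has $n$ meet-irreducible elements. If $F$ has degree $r$ over $\mathbb{F}_p$, then $\rho(F)\le(d+1)^r$. This gives:

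\begin{corollary}\label{xor}
The XOR of $d$ arbitrary monotone DNF over $n$ variables, with $s$ terms in total, is exactly learnable with $s^{O(\log n\log d)}$ queries in time $s^{O(\log^2n\log d)}$. For any $F$ of degree $r\ge1$ over $\mathbb{F}_p$, the same bounds hold with the exponents multiplied by $r$.
\end{corollary}

Thus the following classes are learnable in quasi-polynomial time, with no restriction on $d$:
\begin{enumerate}
\item All $d$-monotone functions, with size measured in the representation $g_1\oplus\cdots\oplus g_d$.
\item All $F(g_1,\ldots,g_d)$ in which $F$ has polylogarithmic degree over $\mathbb{F}_p$, for example a MOD$_p$ gate or a decision tree of polylogarithmic depth.
\end{enumerate}
For XOR with $d=\sqrt n$ and $s=\mathrm{poly}(n)$, the bound of~\cite{Bshouty} is at least $2^{\sqrt n}$, while ours is $n^{O(\log^3n)}$.

Theorem~\ref{main} gains nothing over~\cite{Bshouty} when $d$ is constant or $\rho(F)$ is exponential in $d$. Also, in a general lattice $n$ may be much larger than $\sigma(\cX)$. Our other two theorems concern unrestricted $F$ over $\{0,1\}^n$. The first improves the factor $n^2$.

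\begin{theorem}\label{mq}
Over $\{0,1\}^n$, for every $F$, the functions $F(g_1,\ldots,g_d)$ of size $s$ are learnable by an implementation of the algorithm of~\cite{Bshouty} with at most $(s/d+1)^d$ equivalence queries and $O(dn)\cdot(s/d+1)^d$ membership queries.
\end{theorem}

The second shows that the exponent $d$ cannot be lowered at all. Its assumption is stated in Section~\ref{lowersec}.

\begin{theorem}\label{lower}
Assume that local pseudorandom generators with polynomial stretch exist. For all constants $d\ge2$ and $\epsilon>0$ there is $\gamma>0$ with the following property. Every polynomial-time, possibly randomized, algorithm that learns the functions $g_1\wedge\cdots\wedge g_{d-1}\wedge\overline{g_d}$ of size at most $s$ over $\{0,1\}^n$ asks more than $\gamma s^d$ queries in the worst case, for infinitely many pairs $(n,s)$ with $n\le s^\epsilon$.

In particular, for no $\delta>0$ is this class learnable in time $\mathrm{poly}(n)\cdot s^{d-\delta}$.
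\end{theorem}

\begin{corollary}\label{xorlower}
Under the same assumption, for all constants $d\ge2$ and $\delta>0$, the XOR of $d$ monotone DNF is not learnable in time $\mathrm{poly}(n)\cdot s^{\lfloor\log_2d\rfloor+1-\delta}$.
\end{corollary}

So, under this assumption, Corollary~\ref{xor} cannot be improved to polynomial time. We do not know whether the factor $\log^2n$ in its exponent is needed.

Several ingredients come from earlier work. Moving down from a counterexample to a minimal one is the method of~\cite{Angluin,Bshouty}. Gopalan et al.~\cite{GNSTW} compute a low-sensitivity function by majority votes over lower neighbors, ordering the recursion so that it visits few points. Our functions can have sensitivity $n$. We therefore vote with higher-order differences, and the learner has to discover the coordinates on which a vote is valid. Lemma~\ref{coeff} is a counting form of the induction in H{\aa}stad's switching lemma~\cite{Hastad}. The lower bound uses the tree construction of Goldreich, Goldwasser and Micali~\cite{GGM}, and it extends the way Daniely and Vardi~\cite{DV} write a local generator as a DNF. The use of cryptography against membership queries goes back to Angluin and Kharitonov~\cite{AK}.

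\section{Definitions and Preliminary Results}
We identify a point of $\{0,1\}^n$ with a subset of $[n]$, and a monotone term with its set of variables. A monotone DNF is then $1$ at $x$ if and only if one of its terms is a subset of $x$. When $f=F(g_1,\ldots,g_d)$ is the target, a \emph{term} means a term of one of the $g_i$. Logarithms are in base $2$.

\subsection{The Model}
A \emph{membership query} at $x$ returns $f(x)$. An \emph{equivalence query} with a hypothesis $h$ returns ``yes'' if $h=f$, and otherwise a \emph{counterexample}, that is, a point where $h$ and $f$ differ. The learner must output a hypothesis equal to $f$. A randomized learner must do so with probability at least $2/3$.

As in~\cite{Bshouty}, the model puts no restriction on the form of a hypothesis. Our time bounds, upper and lower, also cover the time to evaluate a hypothesis at a point. The learner is given $n$ and the bounds $s$ and $\rho$. A general lattice is given by the list of its meet-irreducible elements, and a comparison or a meet costs one step.

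\subsection{From a Lattice to the Cube}
An element other than the top is \emph{meet-irreducible} if it is not the meet of two strictly larger elements. In a finite lattice, each element is the meet of the meet-irreducible elements that are greater than or equal to it. The empty meet is the top.

\begin{lemma}\label{cube}
If Theorem~\ref{main} holds for $\{0,1\}^n$, then it holds for every finite lattice with $n$ meet-irreducible elements.
\end{lemma}
\begin{proof}
Let $\mu_1,\ldots,\mu_n$ be these elements. For $x\in\cX$ and $y\subseteq[n]$ put
$$\iota(x)=\{i: x\not\le\mu_i\},\qquad \pi(y)=\bigwedge_{i\notin y}\mu_i .$$
Then $\pi(\iota(x))=x$, and $a\le\pi(y)$ if and only if $\iota(a)\subseteq y$. Hence $g_i\circ\pi$ is a monotone DNF with at most $\size(g_i)$ terms.

Run the learner for the cube on $f\circ\pi=F(g_1\circ\pi,\ldots,g_d\circ\pi)$. Answer a membership query at $y$ by asking for $f(\pi(y))$. For an equivalence query with $h$, submit $h\circ\iota$. If the answer is ``yes'', we have learned $f$. If it is a counterexample $x$, then $h$ and $f\circ\pi$ differ at $\iota(x)$, and we return this point.\qed
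\end{proof}

From now on $\cX=\{0,1\}^n$.

\subsection{Differences of a Monotone CNF}
Let $G$ be a Boolean function on the subsets of a finite set $W$. For $V\subseteq W$ define the integer
$$\widehat G(V)=\sum_{Y\subseteq V}(-1)^{|Y|}G(Y).$$
We say that $G$ is a \emph{monotone $w$-CNF} if there is a family of sets of size at most $w$, called clauses, such that $G(Y)=1$ exactly when $Y$ meets every clause. The family may be empty, and so may a clause.

\begin{lemma}\label{coeff}
Let $w\ge1$ and let $G$ be a monotone $w$-CNF. For every $k\ge0$, at most $(3w)^k$ sets $V$ of size $k$ have $\widehat G(V)\ne0$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$. If there is no clause, then $G=1$ and $\widehat G(V)=0$ for all nonempty $V$.

Otherwise fix a clause $C$. For $A\subseteq C$, the function $G_A(Y)=G(A\cup Y)$ is a monotone $w$-CNF on $W\setminus C$. Suppose that $|V|=k$ and $\widehat G(V)\neq0$, and let $B=V\cap C$. Then $B\neq\emptyset$, since otherwise $G$ vanishes on all subsets of $V$. Also
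$$\widehat G(V)=\sum_{A\subseteq B}(-1)^{|A|}\,\widehat{G_A}(V\setminus C),$$
so $\widehat{G_A}(V\setminus C)\ne0$ for some $A\subseteq B$. Choosing $B$, then $A$, and then $V\setminus C$, we see that the number of such $V$ is at most
$$\sum_{j=1}^k\binom wj2^j(3w)^{k-j}\le(3w)^k\sum_{j\ge1}\frac{(2/3)^j}{j!}=(3w)^k(e^{2/3}-1)<(3w)^k.$$
\qed
\end{proof}

\subsection{The Voting Rule}
Let $f=F(g_1,\ldots,g_d)$ have size at most $s$, with $\rho(F)\le\rho$. Let $w\ge1$ be an integer and put
$$k=\lfloor\log\rho\rfloor+2,\qquad m=6kw .$$
Note that $2^k>2\rho$. For a Boolean function $h$, a point $x$ and a set $W\subseteq x$ of size $m$, define $\Vote(h,x,W)=1$ if more than half of the $k$-subsets $V$ of $W$ satisfy
\begin{equation}\label{estimate}
\sum_{\emptyset\ne Y\subseteq V}(-1)^{|Y|+1}h(x\setminus Y)\equiv1\pmod p,
\end{equation}
and $\Vote(h,x,W)=0$ otherwise. The vote depends only on the values $h(x\setminus Y)$ with $\emptyset\neq Y\subseteq W$.

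\begin{lemma}\label{vote}
If $|T\cap W|\le w$ for every term $T\subseteq x$, then $\Vote(f,x,W)=f(x)$.
\end{lemma}
\begin{proof}
For $S\subseteq[d]$ and $Y\subseteq W$ let $G_S(Y)=\prod_{i\in S}(1-g_i(x\setminus Y))$. This is $1$ exactly when $Y$ meets $T\cap W$ for every term $T\subseteq x$ of every $g_i$ with $i\in S$. So $G_S$ is a monotone $w$-CNF. By (\ref{expansion}), for $V\subseteq W$,
$$\sum_{Y\subseteq V}(-1)^{|Y|}f(x\setminus Y)\equiv\sum_Sc_S\,\widehat{G_S}(V)\pmod p .$$
By Lemma~\ref{coeff}, the number of $k$-sets $V$ for which this is nonzero modulo $p$ is at most
$$\rho(3w)^k<\frac12(6w)^k=\frac12\left(\frac mk\right)^k\le\frac12\binom mk .$$
For every other $V$, the sum in (\ref{estimate}) with $h=f$ is congruent to $f(x)$.\qed
\end{proof}

When all terms are short, every $W$ can be used. The method of~\cite{GNSTW} then gives the following bound, which is of interest already for constant $d$. For XOR it is $n^{O(w\log d)}$, while $(s/d+1)^d$ can be of order $n^{wd}$.

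\begin{corollary}
If every term has at most $w$ variables, then $f$ is learnable from non-adaptive membership queries alone, in time $n^{O(w\log\rho)}$.
\end{corollary}
\begin{proof}
Query all sets of size less than $m$. To evaluate $f$ at a larger set $x$, apply Lemma~\ref{vote} recursively, always taking for $W$ the $m$ smallest elements of the current set. Each set reached has the form $z\cup(x\setminus[j])$ with $0\le j\le n$, $z\subseteq[j]$ and $|z|<m$. So at most $(n+1)^m$ values are computed.\qed
\end{proof}

\subsection{Safe Sets and Tight Sets}
We now treat terms of any length. Fix $w=\lfloor\log s\rfloor+1$, so that $2^w>s$.

\begin{definition}
Let $z\subseteq I\subseteq[n]$. A set $W\subseteq z$ of size $m$ is \emph{safe for $(I,z)$} if $|T\cap W|\le w$ for every term $T$ with $T\cap I\subseteq z$. The set $z$ is \emph{tight in $I$} if no set is safe for $(I,z)$.
\end{definition}

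Every term $T\subseteq x$ satisfies $T\cap I\subseteq x\cap I$. So Lemma~\ref{vote} gives
\begin{equation}\label{safe}
W\text{ is safe for }(I,x\cap I)\quad\Longrightarrow\quad\Vote(f,x,W)=f(x).
\end{equation}
One safe set thus serves all points with the same intersection with $I$. Put
$$K=\lceil33k\ln n\rceil,\qquad N=(s+1)^K(n+1)^m=s^{O(\log n\log\rho)}.$$

\begin{lemma}\label{tight}
For every $I\subseteq[n]$, at most $N$ sets are tight in $I$.
\end{lemma}
\begin{proof}
Let $z$ be tight in $I$. Call a term $T$ \emph{relevant} if $T\cap I\subseteq z$. Start with $R=z$. As long as $|R|\ge m$ and some relevant $T$ has $|T\cap R|>|R|/(33k)$, replace $R$ by $R\setminus T$. After $j$ replacements $|R|\le ne^{-j/(33k)}$, so there are at most $K$ replacements.

Suppose that $|R|\ge m$ at the end. Draw $m$ elements of $R$ uniformly without replacement, and let $W$ be the set drawn. For a relevant $T$, any $w$ specified draws all fall in $T$ with probability at most $(33k)^{-w}$. Hence
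$$\Pr[\,|T\cap W|\ge w\,]\le\binom mw(33k)^{-w}\le\left(\frac{6e}{33}\right)^w<2^{-w}<\frac1s .$$
By the union bound some $W$ is safe for $(I,z)$, a contradiction.

So $|R|<m$ at the end. Then $z$ is the union of $R$ and at most $K$ sets $T\cap I$ with $T$ a term. There are at most $(s+1)^K(n+1)^m$ such unions.\qed
\end{proof}

\section{The Algorithm}
We first describe the hypotheses and show that they can be evaluated quickly. We then give the learning algorithm and prove Theorem~\ref{main}. The section ends with the proof of Theorem~\ref{mq}.

The learner never tries to find the terms. It regards a set $W$ as safe until a counterexample shows otherwise.

\subsection{The Hypothesis}
Fix a binary tree of depth $\lceil\log n\rceil$ whose leaves are the elements of $[n]$ and whose internal nodes have two children each. Identify each node with the set $I$ of leaves below it. Order the nodes in \emph{post-order}: the left subtree, then the right subtree, then the node itself. Fix also an order on the $m$-subsets of $[n]$.

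The learner keeps a set $\cP$ of points and a set $\cR$ of \emph{refuted triples} $(I,z,W)$, where $I$ is a node, $W\subseteq z\subseteq I$ and $|W|=m$. A set $z\subseteq I$ is \emph{exhausted at $I$} if $(I,z,W)\in\cR$ for every $m$-subset $W$ of $z$. This holds in particular when $|z|<m$, and so it always holds at a leaf.

The pair $(\cR,\cP)$ defines a hypothesis $h=h_{\cR,\cP}$ by induction on $|x|$.
\begin{enumerate}
\item If $x\cap I$ is exhausted at $I$ for every node $I$, call $x$ \emph{terminal}. Then $h(x)=1$ if and only if $x\in\cP$.
\item Otherwise, let $I(x)$ be the first node $I$ in post-order at which $x\cap I$ is not exhausted. Let $W(x)$ be the first $m$-subset $W$ of $x\cap I(x)$ with $(I(x),x\cap I(x),W)\notin\cR$. Then
$$h(x)=\Vote(h,x,W(x)).$$
\end{enumerate}
In the second case we say that there is a \emph{step} from $x$ to each point $x\setminus Y$ with $\emptyset\ne Y\subseteq W(x)$. There is no step from a terminal point.

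Call $\cR$ \emph{sound} if it contains no triple $(I,z,W)$ in which $W$ is safe for $(I,z)$. If $\cR$ is sound, every set exhausted at $I$ is tight in $I$. By Lemma~\ref{tight}, at most $N$ sets are then exhausted at each node.

The recursion that defines $h$ branches, and its depth can be close to $n$. The next lemma shows that it nevertheless visits few distinct points.

\begin{lemma}\label{eval}
Let $\cR$ be sound. From any point, at most $(4N^4)^{\lceil\log n\rceil}$ points can be reached by steps. Consequently, $h$ can be evaluated in time $N^{O(\log n)}\cdot\mathrm{poly}(1+|\cR|+|\cP|)$.
\end{lemma}
\begin{proof}
A step from $x$ is \emph{inside} a node $I$ if $I(x)\subseteq I$. Such a step changes only coordinates in $I$. Let $\Delta(I)$ be the maximum, over all points $x_0$, of the number of points reachable from $x_0$ by zero or more steps inside $I$. For a leaf, $\Delta(I)=1$. We show that if $I$ has left child $I_1$ and right child $I_2$, then
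\begin{equation}\label{rec}
\Delta(I)\le(1+2^mN^2)\bigl(\Delta(I_1)+N\Delta(I_2)\bigr).
\end{equation}

Fix $x_0$ and consider the points reachable from it by steps inside $I$. They all agree with $x_0$ outside $I$. If such a point $x$ has $I(x)=I$, then $x\cap I_1$ and $x\cap I_2$ are exhausted at $I_1$ and $I_2$, because these nodes precede $I$. So there are at most $N^2$ such points, and the steps from them lead to at most $2^mN^2$ points. Call the latter points, together with $x_0$, the \emph{sources}.

Every reachable point is reached from some source $y$ by a path in which each step is inside $I_1$ or inside $I_2$. Suppose this path takes a step inside $I_2$ from a point $x$. All nodes $J\subseteq I_1$ precede $I(x)$, so $x\cap J$ is exhausted at $J$ for each of them. A step inside $I_2$ does not change these intersections. Hence no step inside $I_1$ occurs later on the path.

The path therefore consists of steps inside $I_1$ followed by steps inside $I_2$. For a fixed $y$, the first part reaches at most $\Delta(I_1)$ points. The second part, if it is not empty, starts at a point that agrees with $y$ outside $I_1$ and whose intersection with $I_1$ is exhausted at $I_1$. There are at most $N$ such points, and at most $\Delta(I_2)$ points are reached from each. This proves (\ref{rec}).

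Since $2^m\le N$, we get $\Delta(I)\le4N^4\max(\Delta(I_1),\Delta(I_2))$. Every step is inside the root, so the first claim follows. To evaluate $h$, follow its definition and store each value once it is computed. At each point, finding $I(x)$ and $W(x)$ takes at most $2n\cdot n^m$ searches in $\cR$, and the vote reads fewer than $2^m$ values.\qed
\end{proof}

\subsection{The Main Algorithm}
The learner is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{\textbf{Learn by Voting}}\label{alg}
\begin{algorithmic}[1]
\STATE $\cR\gets\emptyset$; $\cP\gets\emptyset$; $h\gets h_{\cR,\cP}$
\WHILE{the equivalence query with $h$ returns a counterexample $x$}
  \WHILE{there is a step from $x$ to a point $y$ with $h(y)\ne f(y)$}
    \STATE $x\gets y$
  \ENDWHILE
  \IF{$x$ is terminal}
    \STATE add $x$ to $\cP$
  \ELSE
    \STATE add $(I(x),\,x\cap I(x),\,W(x))$ to $\cR$
  \ENDIF
  \STATE $h\gets h_{\cR,\cP}$
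\ENDWHILE
\STATE Output $h$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{progress}
Throughout the algorithm, $\cR$ is sound and $\cP\subseteq f^{-1}(1)$. Each counterexample adds a new element to $\cR$ or to $\cP$.
\end{lemma}
\begin{proof}
Both invariants hold at the start. Each step decreases $|x|$, so the inner loop ends. At that moment $h(x)\ne f(x)$, while $h(y)=f(y)$ for every step from $x$ to $y$.

Suppose $x$ is terminal. If $x$ were in $\cP$, we would have $h(x)=1=f(x)$. So $x\notin\cP$, which gives $h(x)=0$ and $f(x)=1$.

Suppose $x$ is not terminal. Then
$$\Vote(f,x,W(x))=\Vote(h,x,W(x))=h(x)\ne f(x).$$
By (\ref{safe}), $W(x)$ is not safe for $(I(x),x\cap I(x))$, so $\cR$ remains sound. The added triple is new by the definition of $W(x)$.\qed
\end{proof}

We can now prove the main result.

\begin{proof}[of Theorem~\ref{main}]
By Lemma~\ref{cube} it suffices to treat the cube. By Lemma~\ref{progress}, a set that is exhausted at a node at any time is tight in that node. Tightness depends only on the target.

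A point added to $\cP$ is tight in the root, so $|\cP|\le N$ by Lemma~\ref{tight}. When a triple $(I,z,W)$ is added to $\cR$, the node $I$ is not a leaf, and the intersections of $z$ with its two children are exhausted, and hence tight, in those children. So there are fewer than $n$ choices for $I$, then at most $N^2$ for $z$, and at most $n^m\le N$ for $W$. Thus $|\cR|\le nN^3$.

By Lemma~\ref{progress}, the algorithm receives at most $nN^3+N$ counterexamples and then outputs $h=f$. For each counterexample the inner loop visits at most $n+1$ points. At each of them it asks fewer than $2^m\le N$ membership queries and evaluates $h$ fewer than $2^m$ times. The number of queries is therefore $N^{O(1)}=s^{O(\log n\log\rho)}$. By Lemma~\ref{eval}, the time is $N^{O(\log n)}=s^{O(\log^2n\log\rho)}$.\qed
\end{proof}

\subsection{Fewer Membership Queries for Every $F$}
We use the following facts about the algorithm of~\cite[Section~3]{Bshouty}, with the normalization $F(0^d)=0$ made there. Each hypothesis has the form $h=h_1\oplus\cdots\oplus h_d$ with monotone $h_i$. Membership queries are needed only for a descent, in which a counterexample is replaced by an immediate predecessor that is also a counterexample, until there is none. Theorem~2 of~\cite{Bshouty} bounds the number of equivalence queries by $(s/d+1)^d$, whichever predecessors are chosen.

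\begin{proof}[of Theorem~\ref{mq}]
We carry out one descent with at most $(4d+2)n$ queries. Try the coordinates $v$ in cyclic order. A trial \emph{succeeds} if $v\in x$ and $x\setminus\{v\}$ is a counterexample, and then $v$ is removed from $x$. Stop after $n$ consecutive failures. Each trial costs at most one query.

Let $L(x)=(g_1(x),\ldots,g_d(x),h_1(x),\ldots,h_d(x))$. This vector is monotone in $x$ and determines $f(x)\oplus h(x)$. So the descent splits into at most $2d+1$ phases, in each of which $L(x)$ is constant.

Suppose a phase has not ended after $n$ trials. Every $v$ in the current $x$ has then failed at some $x'\supseteq x$ with $L(x')=L(x)$. Therefore, in the coordinatewise order,
$$L(x\setminus\{v\})\le L(x'\setminus\{v\})<L(x')=L(x),$$
and the next success ends the phase. Within $n$ more trials, either there is a success or the descent stops. So a phase has at most $2n$ trials.\qed
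\end{proof}

\section{Optimality of the Exponent}\label{lowersec}
This section proves Theorem~\ref{lower} and Corollary~\ref{xorlower}. We hide a pseudorandom table of $t^d$ bits in a function of size $O(t)$, in such a way that every value of the function can be computed from the table alone.

A \emph{local pseudorandom generator with polynomial stretch} is a family of maps $\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, for a constant $\tau>0$, with two properties. Each output bit depends on $O(1)$ input bits. Circuits of size $\mathrm{poly}(\lambda)$ distinguish the image of a uniform seed from a uniform string only with advantage $\lambda^{-\omega(1)}$. The existence of such generators is one of the assumptions of Jain, Lin and Sahai~\cite{JLS}, and the usual candidate is based on Goldreich's function~\cite{Goldreich}. By composing a constant number of such maps, one obtains any polynomial output length while keeping both properties.

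\subsection{A Pseudorandom Table}
Fix $d\ge2$ and $\epsilon>0$. Let $r=d-1$ and $t=\lambda^c$, where $c\ge d+1$ is an integer with $c\epsilon>d$. Hidden constants may depend on $d$, $\epsilon$ and the generator, and $\lambda$ is large.

Take a local generator with $t\lambda$ output bits. Split its output into $t$ blocks $G_1,\ldots,G_t:\{0,1\}^\lambda\to\{0,1\}^\lambda$. Choose independent uniform seeds $\xi^{(1)},\ldots,\xi^{(t)}$. For $a\in[t]^r$ and $b\in[t]$ define
$$\phi(a,b)=\text{the first bit of }G_{a_1}(G_{a_2}(\cdots G_{a_r}(\xi^{(b)})\cdots)).$$
This table has $D=t^d$ entries. It is computed by $t$ trees of depth $r$, with $\mathrm{poly}(\lambda)$ applications of the generator in all. Replace the outputs of these applications by uniform strings one at a time, starting from the roots, as in~\cite{GGM}. Each replacement changes the acceptance probability of a polynomial-size circuit by $\lambda^{-\omega(1)}$. Hence such circuits cannot distinguish $\phi$ from a uniform table with constant advantage.

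We next put the generator in a normal form. Append the two constant bits $0$ and $1$ to every seed and to every output block, and let $J=[\lambda+2]$. There are then a constant $q$, one predicate $P:\{0,1\}^q\to\{0,1\}$, and maps $E_\alpha:J\times[q]\to J$ such that
$$G_\alpha(\xi)_j=P(\xi_{E_\alpha(j,1)},\ldots,\xi_{E_\alpha(j,q)})\qquad(\alpha\in[t],\ j\in J).$$
Indeed, let $P$ take a truth table of constant size together with an input to it, and read the truth table from the two constant positions. The maps $E_\alpha$ are distinct, since two identical blocks would break the generator.

A \emph{route} is a pair $(\mathbf i,\mathbf j)\in[q]^r\times J^r$. We always set $j_0=1$. The route \emph{follows} $a\in[t]^r$ if $j_\ell=E_{a_\ell}(j_{\ell-1},i_\ell)$ for all $\ell\in[r]$. For given $a$ and $\mathbf i$, exactly one route $(\mathbf i,\mathbf j)$ follows $a$. Write $\mathrm{end}(a,\mathbf i)$ for its last index $j_r$. Let $Q$ be the function computed by the complete $q$-ary tree of depth $r$ with $P$ at each internal node. Its inputs are indexed by $[q]^r$. Unfolding the definition of $\phi$ gives
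\begin{equation}\label{unfold}
\phi(a,b)=Q\Bigl(\bigl(\xi^{(b)}_{\mathrm{end}(a,\mathbf i)}\bigr)_{\mathbf i\in[q]^r}\Bigr).
\end{equation}

\subsection{The Hard Functions}
We use three kinds of variables:
\begin{itemize}
\item an \emph{edge variable} $e(\ell,j,i,j')$ for all $\ell\in[r]$, $i\in[q]$ and $j,j'\in J$;
\item a \emph{route variable} $y(\omega)$ for every route $\omega$;
\item a set $U$ of $\lambda$ further variables.
\end{itemize}
Their total number is $n=O(\lambda^d)$. Choose distinct sets $B_1,\ldots,B_t\subseteq U$ of size $\lfloor\lambda/2\rfloor$. For a route $\omega=(\mathbf i,\mathbf j)$ write $e_\ell(\omega)=e(\ell,j_{\ell-1},i_\ell,j_\ell)$.

For $\ell\in[r]$ and $\alpha\in[t]$ let
\begin{align*}
A_{\ell,\alpha}&=\{e(\ell,j,i,E_\alpha(j,i)): j\in J,\ i\in[q]\},\\
T_{\ell,\alpha}&=A_{\ell,\alpha}\cup\{y(\omega): e_\ell(\omega)\notin A_{\ell,\alpha}\}.
\end{align*}
The terms of $g_\ell$ are $T_{\ell,1},\ldots,T_{\ell,t}$. For $a\in[t]^r$ let $X_a=\bigcup_{\ell}T_{\ell,a_\ell}$. The sets $X_a$ are distinct, and
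\begin{equation}\label{follow}
y(\omega)\notin X_a\iff\{e_1(\omega),\ldots,e_r(\omega)\}\subseteq X_a\iff\omega\text{ follows }a.
\end{equation}
The terms of $g_d$ are of three types:
\begin{enumerate}
\item $\{e(\ell,j,i,j'),e(\ell,j,i,j'')\}$, for all $\ell,j,i$ and all $j'\ne j''$;
\item $\{y(\omega),e_1(\omega),\ldots,e_r(\omega)\}$, for all routes $\omega$;
\item $B_b\cup\{y(\mathbf i,\mathbf j):\xi^{(b)}_{j_r}\ne\beta_{\mathbf i}\}$, for all $b\in[t]$ and all $\beta\in Q^{-1}(1)$.
\end{enumerate}
There are $O(\lambda^{d+1})=O(t)$ terms of the first two types, and at most $2^{q^r}t$ of the third. So $f=g_1\wedge\cdots\wedge g_{d-1}\wedge\overline{g_d}$ has size at most $s=Ct$, for a constant integer $C$. Since $c\epsilon>d$, we have $n\le s^\epsilon$ for large $\lambda$.

For any table $\psi:[t]^r\times[t]\to\{0,1\}$ define a function $f_\psi$ as follows. For $u\subseteq U$, let $f_\psi(X_a\cup u)=1$ if and only if there is no $b$ with $B_b\subseteq u$ and $\psi(a,b)=1$. Let $f_\psi$ be $0$ at all points that are not of the form $X_a\cup u$. In particular,
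\begin{equation}\label{test}
f_\psi(X_a\cup B_b)=1-\psi(a,b).
\end{equation}

\begin{lemma}\label{hard}
We have $f=f_\phi$.
\end{lemma}
\begin{proof}
If $x$ contains no $X_a$, then some $g_\ell$ with $\ell\le r$ is $0$ at $x$, and both functions are $0$.

Suppose that $x\supseteq X_a$ and $x\setminus U\neq X_a$. An additional edge variable completes a term of type~1. By (\ref{follow}), an additional route variable completes a term of type~2. So $f(x)=0$. Hence $f$ vanishes at every point that is not of the form $X_a\cup u$ with $u\subseteq U$.

Now let $x=X_a\cup u$. Then $g_1(x)=\cdots=g_r(x)=1$. The point $x$ contains no term of type~1, and by (\ref{follow}) no term of type~2. Again by (\ref{follow}), it contains the term of type~3 indexed by $(b,\beta)$ exactly when $B_b\subseteq u$ and $\beta_{\mathbf i}=\xi^{(b)}_{\mathrm{end}(a,\mathbf i)}$ for all $\mathbf i$. By (\ref{unfold}), this vector $\beta$ lies in $Q^{-1}(1)$ exactly when $\phi(a,b)=1$. Hence $f(x)=f_\phi(x)$.\qed
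\end{proof}

\subsection{The Lower Bound}

\begin{proof}[of Theorem~\ref{lower}]
Let $\gamma=1/(10C^d)$, so that $\gamma s^d=D/10$. Suppose that a polynomial-time learner asks at most $D/10$ queries at the above values of $(n,s)$, for infinitely many $\lambda$. We build a distinguisher for $\phi$.

Call the $D$ points $X_a\cup B_b$ the \emph{test points}, and number them from $1$ to $D$. They do not depend on the seeds. Given a table $\psi$, run the learner, treating its output as one more equivalence query. Answer membership queries according to $f_\psi$. Answer an equivalence query with the first test point at which the hypothesis differs from $f_\psi$. If there is no such point, accept. Reject if the learner stops before acceptance, exceeds its time bound, or needs more than $D/10$ answers. This test has randomized circuits of size $\mathrm{poly}(\lambda)$.

If $\psi=\phi$, then by Lemma~\ref{hard} all answers are valid for a target in the class. The test therefore accepts with probability at least $2/3$.

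Now fix the coins of the learner, and let $\psi$ be any accepted table. Encode $\psi$ by two items. The first is the sequence of answers to the membership queries, padded to $\lfloor D/10\rfloor$ bits. The second is the set $Z\subseteq[D]$ of those counterexample positions that were larger than all earlier ones.

These items determine $\psi$. To see this, replay the run while keeping the values of $f_\psi$ on the first $z$ test points, where $z$ is the largest counterexample position so far (initially $0$). Membership queries are answered from the first item. Consider an equivalence query with $h$.
\begin{itemize}
\item If $h$ errs on one of the first $z$ test points, the answer is the first such point.
\item Otherwise, if $Z$ has an element larger than $z$, the answer is the smallest such element $z'$. Then $h$ is correct before position $z'$ and wrong at $z'$, so we know the values up to $z'$.
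\item Otherwise the test accepts here, and $h$ gives $f_\psi$ on all test points. By (\ref{test}), this gives $\psi$.
\end{itemize}

Since $|Z|\le D/10$, at most $2^{D/10}\,2^{H(1/10)D}\le2^{0.6D}$ tables are accepted, where $H$ is the binary entropy function. So a uniform table is accepted with probability at most $2^{-0.4D}$. This contradicts the pseudorandomness of $\phi$.

Finally, a running time $O(n^{a}s^{d-\delta})$ with $a,\delta>0$ is excluded by taking $\epsilon<\delta/a$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{xorlower}]
Let $r=\lfloor\log d\rfloor\ge1$. For monotone DNF $g_1,\ldots,g_{r+1}$ we have
$$g_1\wedge\cdots\wedge g_r\wedge\overline{g_{r+1}}=\bigoplus_{S\subseteq[r]}\Bigl(g_{r+1}\vee\bigvee_{i\in S}g_i\Bigr).$$
Indeed, if $g_{r+1}=1$, then all $2^r$ summands are $1$. If $g_{r+1}=0$ and exactly $j$ of $g_1,\ldots,g_r$ are $0$, then $2^r-2^j$ summands are $1$, and this number is odd exactly when $j=0$.

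The right side is an XOR of $2^r\le d$ monotone DNF, and we may pad it with zero functions. Its size is at most $d$ times that of the left side. The claim follows from Theorem~\ref{lower} with $r+1$ in place of $d$.\qed
\end{proof}

\end{document}
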